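\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\FFD}{\mathsf{FFD}}
\newcommand{\FFDq}{\mathsf{FFDq}}
\newcommand{\OPT}{\mathsf{OPT}}
\DeclareMathOperator{\Rem}{Rem}
\DeclareMathOperator{\key}{key}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On what $\FFD$ can gain and lose by interleaving the copies in $q$BP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $q$-times bin packing ($q$BP), every item of a list $D$ must be placed in $q$ different bins of capacity $S$. If First Fit Decreasing ($\FFD$) packs $D$ into $N$ bins, then duplicating its packing solves $q$BP with $qN$ bins. The algorithm $\FFDq$ tries to do better by running First Fit on $D_q$, the sorted list repeated $q$ times. We ask how much it can gain or lose against duplication.

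For all $D$, all $q\ge2$ and all $\varepsilon>0$ we prove
\begin{align*}
(1-\varepsilon)\,qN-O_\varepsilon(q\log q)\ \le\ \FFDq(D_q)\ \le\ \frac{17}{16}\,qN+O(q\log q).
\end{align*}
Thus, when $N\to\infty$ and $\log q=o(N)$, the algorithm never saves a constant fraction of the bins. We show that it can lose a constant fraction, already for $q=2$. For fixed even $q$, on instances where the first item of the last $\FFD$ bin lies in $(S/(k+1),S/k]$ with $k\ge5$, the worst-case asymptotic ratio of $\FFDq(D_q)$ to $qN$ is $1+(1-O(2^{-k}))/(8k)$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

An instance of $q$BP consists of a list $D$ of items, a capacity $S$ and an integer $q$. A solution uses bins of load at most $S$ and obeys two rules:
\begin{enumerate}
\item[C1:] no bin holds two copies of one item;
\item[C2:] $q$ copies of every item are packed.
\end{enumerate}
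The number of bins is to be minimized. Baghel, Ravsky and Segal-Halevi \cite{BRS24,BRS26} introduced the problem as a model of fair electricity distribution.

They describe two orders in which the copies can be given to First Fit. In the first, the $q$ copies of each item arrive together. For sorted $D$ this duplicates the $\FFD$ packing and uses $qN$ bins, where $N=\FFD(D)$. In the second, the copies are interleaved: the whole sorted list arrives $q$ times, so that a later copy of the list can use space left by an earlier one. This is the algorithm $\FFDq$. The second order is preferred in \cite{BRS24,BRS26,Bag26} because there are examples on which it uses fewer bins.

We ask how the two orders compare in general. As in \cite{Bag26}, a useful parameter is $x$, the first item in the last bin; we take it from the $\FFD$ packing of a single copy of $D$. Our contributions are the following.
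\begin{itemize}
\item \emph{The gain is small.} If $x/S$ is bounded below by a positive constant, interleaving saves $O(q\log q)$ bins, however large $D$ is. For arbitrary sizes and large $N$, saving a fixed fraction of the bins requires $q\ge2^{\Omega(N)}$. It also requires $\Omega(N)$ distinct sizes.
\item \emph{The loss can be linear.} There are arbitrarily large instances on which $\FFDq$ uses more than $1.013\,qN$ bins for every even $q$. On every instance it uses at most $\frac{17}{16}qN+O(q\log q)$ bins.
\item \emph{The loss is governed by $x$.} For $S/(k+1)<x\le S/k$ with $k\ge5$, and fixed even $q$, the worst ratio $\FFDq(D_q)/(qN)$ as $N\to\infty$ lies between
\begin{align*}
1+\frac1{8k}\Big(1-\frac{10}{2^{k-2}+3}\Big)\qquad\text{and}\qquad 1+\frac1{8k}.
\end{align*}
\end{itemize}
So, as long as $\log q=o(N)$, duplication is asymptotically at least as good as $\FFDq$ on every sequence of instances, and it is strictly better on some. We know of no earlier worst-case comparison of the two orders.

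Section~\ref{sec:lit} reviews related work, and Section~\ref{sec:def} fixes the notation. Section~\ref{sec:main} states and proves the results. Section~\ref{sec:concl} lists what remains open.

\section{Literature Review}\label{sec:lit}

Johnson \cite{Joh73} showed that $\FFD$ has asymptotic ratio $11/9$, and Baker \cite{Bak85} gave a shorter proof. The tight bound $\FFD(D)\le\frac{11}9\OPT(D)+\frac69$ is due to D\'osa \cite{Dos07}. The same bound for $\FFDq$ against $\OPT(D_q)$ was conjectured in \cite{BRS24,BRS26}. Baghel \cite{Bag26} adapts Baker's weights to bound $\FFDq(D_q)$ by $\frac{11}9\OPT(D_q)+3q$ in some cases. That paper cuts the input at the item which opens the last bin, and we use similar cuts in every copy of $D$.

For our question, the known bounds confine $\FFDq(D_q)/(qN)$ asymptotically to $[9/11,11/9]$. The upper end holds because the bins opened by one copy of $D$ form the $\FFD$ packing of a sublist. The lower end holds because $\OPT(D_q)/q$ is at least the value of the configuration linear program, which is $(1-o(1))\OPT(D)$ \cite{KK82}. For $\log q=o(N)$ we narrow this interval to $[1,17/16]$.

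Graham \cite{Gra72} observed that deleting an item can make $\FFD$ use more bins, and Murgolo \cite{Mur88} studied such anomalies systematically. Our bad instances make $\FFDq$ trigger an anomaly by itself, since the gaps of one copy remove items from the next.

We also need the fact that $\FFD$ reacts only mildly to a few deletions when no item is small (Lemma~\ref{lem:stable}). We treat this as a tool and prove it for completeness. The proof uses the decomposition of an $\FFD$ packing into monotone runs of bins, which comes from the parallel algorithm of Anderson, Mayr and Warmuth \cite{AMW89}. Related structural results underlie the limit theorems of Rhee and Talagrand \cite{RT89} and Rhee \cite{Rhe91}.

\section{Definitions and Notations}\label{sec:def}

The list $D$ is sorted in nonincreasing order, with ties broken in a fixed way. Sizes lie in $(0,S]$, and we use one letter for an item and its size. Items of equal size are different items for the purposes of C1. We write $D^{\ge\tau}$ for the prefix formed by the items of size at least $\tau$.

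The list $D_q$ consists of $q\ge2$ consecutive copies of $D$. The algorithm $\FFDq$ puts each of its items into the first bin that has room for it and holds no copy of it, and opens a bin if there is none. The processing of the $t$th copy of $D$ is \emph{round} $t$. Round $1$ is the $\FFD$ packing of $D$. It has $N$ bins, and $x$ is the first item of its last bin. We put
\begin{align*}
\Lambda=\min\{\log_2q,\ \text{number of distinct sizes in }D\}.
\end{align*}

The \emph{gap} of a bin is its unused capacity. A bin with gap $g$ has $\lfloor g/\tau\rfloor$ \emph{$\tau$-slots}. We write $s_\tau(E)$ for the total number of $\tau$-slots in the $\FFD$ packing of a list $E$.

For a finite multiset $L$ of positive numbers, $L(u)$ is the number of its elements that are at least $u$. We write $L\preceq L'$ if $L(u)\le L'(u)$ for all $u>0$. Equivalently, $|L|\le|L'|$ and the $i$th largest element of $L$ is at most the $i$th largest of $L'$ for all $i\le|L|$. We set $\dist(L,L')=\max_{u>0}|L(u)-L'(u)|$.

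We use two standard properties of $\FFD$. All its bins except the last are more than half full. Also, its treatment of any block of consecutive items can be computed bin by bin: each bin in turn scans the remaining items of the block from largest to smallest and takes every item that still fits. We denote by $\Rem(g,L)$ what remains of $L$ after such a scan by a bin with gap $g$.

\section{Gain and Loss of $\FFDq$}\label{sec:main}

\begin{definition}
During a round, a bin is \emph{old} if it was opened in an earlier round, and \emph{new} otherwise. An item is \emph{absorbed} if it goes into an old bin. An item that opens a bin is an \emph{opener} of the round.
\end{definition}

\begin{example}\label{ex:three}
Let $D=(a,b,c)$, with all sizes equal to $S/2$. Two rounds produce $\{a,b\},\{c,a\},\{b,c\}$, so $\FFDq$ saves $\lfloor q/2\rfloor$ bins. Adding items of size $S$ makes $N$ arbitrarily large and leaves the saving unchanged.
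\end{example}

\begin{proposition}\label{prop:basic}
In every round, the new bins form the $\FFD$ packing of the items that are not absorbed. If the round has two openers of size at most $\tau$, then at its end every bin except the last, old or new, has gap less than $\tau$.
\end{proposition}
\begin{proof}
New bins hold items of one round only, so C1 never applies to them. This gives the first claim.

For the second, the items in the last two bins have size at most $\tau$ each, and total size more than $S$. Every earlier bin refused all of them. If its gap were at least $\tau$, it would hold a copy of each, which is impossible. The second-last bin is new and refused the last opener, so its gap is also less than $\tau$.
\end{proof}

We can now state the results.

\begin{theorem}\label{thm:all}
There are an absolute constant $C$ and, for each $\varepsilon>0$, a constant $C_\varepsilon$ such that for all $D$ and all $q\ge2$,
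\begin{align*}
(1-\varepsilon)qN-C_\varepsilon\,q\Lambda\ \le\ \FFDq(D_q)\ \le\ \frac{17}{16}\,qN+C\,q\Lambda .
\end{align*}
If all items have size at least $S/8$, then $|\FFDq(D_q)-qN|\le C\,q\Lambda$.
\end{theorem}

\begin{theorem}\label{thm:x}
For every integer $k\ge2$ there is a constant $c_k$ such that, whenever $S/(k+1)<x\le S/k$ and $q\ge2$,
\begin{align*}
qN-c_k\,q\Lambda\ \le\ \FFDq(D_q)\ \le\ \Big(1+\frac1{8k}\Big)qN+(c_k)^{q}.
\end{align*}
For every $k\ge5$ there are instances with $x=S/k$ and $N$ arbitrarily large such that, for all $q$,
\begin{align*}
\FFDq(D_q)=qN+\Big\lfloor\frac q2\Big\rfloor\cdot\frac{N-1}{4k}\Big(1-\frac{10}{2^{k-2}+3}\Big).
\end{align*}
\end{theorem}

By Proposition~\ref{prop:basic}, each round is an execution of $\FFD$ with some items deleted. The next two lemmas describe the effect of deletions. Lemma~\ref{lem:barrier} then shows that a long prefix of $D$ suffers almost no deletions, which limits the gain. Lemma~\ref{lem:loss} limits the harm done by deletions outside this prefix.

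\begin{definition}
Let a bin with gap $g$ scan a list $L$ whose sizes lie in $[\zeta,2\zeta)$. If $\Rem(g,L)$ is empty, put $\key(g,L)=\infty$. Otherwise put $\key(g,L)=(m,r)$, where $m\ge0$ is maximal such that the $m$ largest items fit together, and $r$ is the gap they leave. Keys are ordered lexicographically, with $\infty$ largest.
\end{definition}

For a finite key we have $r<2\zeta$. Hence the bin takes the $m$ largest items and at most one \emph{extra} item, namely the largest remaining item of size at most $r$.

\begin{lemma}\label{lem:mono}
Let $L\preceq L'$ have all their sizes in $[\zeta,2\zeta)$, and let $g\ge g'$. Then $\Rem(g,L)\preceq\Rem(g',L')$ and $\key(g,L)\ge\key(g',L')$.
\end{lemma}
\begin{proof}
We may assume that $\key(g,L)=(m,r)$ is finite. The $m+1$ largest items of $L$ do not fit together in $g$, so those of $L'$ do not fit in $g'$. The second bin therefore takes its $m'\le m$ largest items, leaving a gap $r'$, and at most one extra item.

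If $m'<m$, then the first bin removes its $m$ largest items while the second removes at most $m$ items, and the first claim follows. If $m'=m$, then $r\ge r'$. When the second bin takes an extra item at position $i$ of $L'$, either $|L|<i$ or the first bin takes an extra item at a position at most $i$. The first claim again follows.

In particular $\Rem(g',L')$ is nonempty, so $\key(g',L')=(m',r')\le(m,r)$.
\end{proof}

\begin{lemma}\label{lem:stable}
For every integer $\kappa\ge1$ there is an integer $K=K(\kappa)\ge1$ with the following property. Let all items of $E$ have size at least $\tau\ge S/\kappa$, and let $E'$ arise from $E$ by deleting $\lambda$ items. Then
\begin{align*}
|\FFD(E)-\FFD(E')|\le K\lambda\qquad\text{and}\qquad|s_\tau(E)-s_\tau(E')|\le K\lambda.
\end{align*}
\end{lemma}
\begin{proof}
Assume $\lambda\ge1$, and scale so that $S=\kappa$. Implicit constants depend only on $\kappa$. Start both executions with $|E|$ empty bins. For $j=\kappa,\dots,1$, \emph{phase} $j$ packs the items with sizes in $[j,j+1)$. A bin is \emph{live} if its gap is at least $1$. Other bins receive no more items and are ignored. A \emph{run} is a possibly empty sequence of consecutive live bins with nondecreasing gaps, and we identify it with its multiset of gaps.

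Suppose that in phase $j$ runs $G,G'$ are offered lists $L,L'$, and that $\dist(G,G')$ and $\dist(L,L')$ are at most an integer $\delta\ge1$. Part~1 shows that the remaining lists are at distance $O(\delta)$. Part~2 splits the bins of each run that stay live into $\kappa+3$ runs, with corresponding runs at distance $O(\delta)$.

\paragraph{Part 1:}
Write $\Rem(G,L)$ for the list left by the whole run. We first show that adding to a list one item $a$, at least as large as all its items, raises each count $\Rem(G,\cdot)(u)$ by at most $\kappa$. Bins with gap less than $a$ take the same items from both lists. If there are no other bins, we are done. Otherwise let bin $i$ be the first with gap at least $a$. The augmented list after bin $i$ is contained in the original list before bin $i$. Use Lemma~\ref{lem:mono} to compare bins $i+1,i+2,\dots$ acting on the former with bins $i,i+1,\dots$ acting on the latter. At the end, the augmented list is $\preceq$ the original list as it stood before the last bin. That bin takes at most $\kappa$ items, which proves the assertion.

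Since $L$ is $\preceq$ the list $L'$ with $\delta$ copies of the largest item of $L\cup L'$ added, we get
\begin{align*}
\Rem(G,L)(u)\le\Rem(G,L')(u)+\kappa\delta.
\end{align*}
Next, obtain $G^+$ by appending to $G$ a number $\dist(G,G')$ of bins, each with the largest gap in $G\cup G'$. Then $G'\preceq G^+$. Aligning these two runs at their ends, Lemma~\ref{lem:mono} gives $\Rem(G^+,L')\preceq\Rem(G',L')$. Hence
\begin{align*}
\Rem(G,L')(u)\le\Rem(G',L')(u)+\kappa\dist(G,G').
\end{align*}

Let $L_p,L'_p$ be the lists left by the first $p$ bins of $G,G'$ (by all bins, if the run is shorter). These two prefixes are at distance at most $2\delta$. The two inequalities, applied to the prefixes in both directions, give
\begin{align}\label{eq:eta}
\dist(L_p,L'_p)\le\eta:=3\kappa\delta\qquad\text{for all }p\ge0.
\end{align}

\paragraph{Part 2:}
Call a bin \emph{wide} if its gap $g$ at the start of the phase is at least $j+1$. A wide bin takes the largest remaining item, if there is one. Label each wide bin with its key, and each other bin with $(0,g)$. By Lemma~\ref{lem:mono}, labels are nondecreasing along a run. A bin with label $(m,r)$ has $r<j+1$. So either it takes $m$ items and ends with gap $r$, or it takes $m+1$ items and is no longer live.

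For $0\le m\le\kappa$, let $G_m$ consist of the bins with a label $(m,\cdot)$ that stay live. Let $G_*$ consist of the first bin labelled $\infty$, if it exists and stays live. Let $G_\infty$ consist of the other bins labelled $\infty$; these take nothing. With their new gaps, $G_0,\dots,G_\kappa,G_*,G_\infty$ are consecutive runs. Split $G'$ in the same way.

Let $p(\theta)$ and $p'(\theta)$ count the labels less than $\theta$ in $G$ and $G'$. We claim that
\begin{align}\label{eq:p}
|p(\theta)-p'(\theta)|\le2\eta .
\end{align}
For $\theta=(0,u)$ both numbers count the gaps less than $\min(u,j+1)$, and they differ by at most $2\delta$. Let $\theta\ge(1,0)$ and $p=p(\theta)$. If $p=|G|$, then $p'(\theta)\le p+\delta$. Otherwise bin $p+1$ of $G$ is wide, and every bin of $G'$ after position $p+\eta$ has a gap at least as large as it has. Suppose that $G'$ has a bin at position $p+2\eta+1$. Each of the $\eta$ bins before it removes the largest remaining item, if there is one, so $L'_{p+2\eta}\preceq L_p$ by \eqref{eq:eta}. By Lemma~\ref{lem:mono} its label is at least $\theta$. Thus $p'(\theta)\le p+2\eta$, and \eqref{eq:p} follows by symmetry.

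For $u\ge1$, put $p_1=p((m,u))$ and $p_2=p((m+1,0))$. Counting the items taken by bins $p_1+1,\dots,p_2$ gives
\begin{align*}
G_m(u)=(m+1)(p_2-p_1)-\big(|L_{p_1}|-|L_{p_2}|\big),
\end{align*}
and likewise for $G'_m$. A bin takes at most $\kappa$ items, so \eqref{eq:eta} and \eqref{eq:p} give $\dist(G_m,G'_m)=O(\delta)$. Clearly $\dist(G_*,G'_*)\le1$. Finally $G_\infty(u)=\min(G(u),|G_\infty|)$, so \eqref{eq:p} with $\theta=\infty$ gives $\dist(G_\infty,G'_\infty)=O(\delta)$.

\paragraph{Part 3:}
Initially each execution has one run, the two runs are equal, and the two lists of every phase are at distance at most $\lambda$. Apply Parts 1 and 2 to the corresponding runs in order, phase after phase. There are never more than $(\kappa+3)^\kappa$ pairs of runs, so all final distances are $O(\lambda)$. The number of bins left empty is the sum of $G(\kappa)$ over the final runs. This proves the first inequality.

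For the second, append $h$ items of size $\tau$ to $E$, with $h$ large. This raises $\FFD(E)$ by exactly $\big\lceil(h-s_\tau(E))/\lfloor S/\tau\rfloor\big\rceil$, and likewise for $E'$. The first inequality, applied with and without these items, gives $|s_\tau(E)-s_\tau(E')|=O(\lambda)$.
\end{proof}

Lemma~\ref{lem:stable} alone allows the number of absorbed items to be multiplied by a constant in every round, so it controls only about $\log N$ rounds. The next lemma controls exponentially many. The idea is that a round which stops opening bins much earlier in $D$ than round~$1$ uses up many slots, whereas slots can be saved up only at a bounded rate.

\begin{lemma}\label{lem:barrier}
For every integer $\kappa\ge1$ there is a prefix $E$ of $D^{\ge S/\kappa}$ such that
\begin{align*}
\FFD(E)\ge\FFD(D^{\ge S/\kappa})-O_\kappa(\Lambda)
\end{align*}
and at most $\kappa$ items of $E$ are absorbed in each of the $q$ rounds.
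\end{lemma}
\begin{proof}
Let $K=K(\kappa)$. For items $a,b$ of $D$, let $(a,b]$ denote the items after $a$, up to and including $b$. By a \emph{marked} item we mean an opener of round~$1$ that has size at least $S/\kappa$. In each case below we choose an item $z$ among the last $H$ marked items, where $H=O_\kappa(\Lambda)$, and let $E$ be the prefix ending with $z$. If there are fewer than $H$ marked items, the empty prefix will do.

\paragraph{Case (a):} $\Lambda$ is the number of distinct sizes.
Take $H=(2\kappa K+3)\Lambda$. Among the last $H$ marked items, some $2\kappa K+3$ consecutive ones have equal size. Let $z$ be the first of them and $w$ the last.

Suppose that in some round at most $\kappa$ items up to $w$ are absorbed, as is true in round~$1$. Apply Lemma~\ref{lem:stable} to the prefixes ending with $z$ and with $w$. It shows that $(z,w]$ contains at least two openers of this round. By Proposition~\ref{prop:basic}, only the last bin can absorb items up to $w$ in the next round, and it has room for at most $\kappa$ of them. Induction completes this case.

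\paragraph{Case (b):} $\Lambda=\log_2q$.
Put
\begin{align*}
B=8\kappa^2K,\qquad \ell=2(B+\kappa),\qquad n=\lfloor\log_2q\rfloor+1,\qquad H=\kappa(n\ell+2).
\end{align*}
Among the last $H$ marked items, some $n\ell+2$ consecutive ones have sizes in one interval $(S/(m+1),S/m]$ with $m\le\kappa$. Let $z$ be the first of them and $w_n$ the second. Continuing in steps of $\ell$ marked items gives $w_{n-1},\dots,w_0$.

Call round $t$ \emph{good} if $(z,w_0]$ contains at least two of its openers. In that case let $v_t$ be the second last of these openers. Otherwise let $v_t=z$. By Proposition~\ref{prop:basic}, at most $\kappa$ items of $E$ are absorbed in a round that follows a good round. It therefore suffices to show that all $q$ rounds are good. Suppose instead that $t^*\le q$ is the first round that is not, and put
\begin{align*}
U_i=\{t\le t^*: v_t\text{ comes before }w_i\text{ in }D\}.
\end{align*}
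Then $U_0\supseteq\dots\supseteq U_n$ and $t^*\in U_n$. We will show that $|U_i|\ge2|U_{i+1}|$ for all $i<n$. This gives $t^*\ge2^n>q$, a contradiction.

Fix $i<n$ and let $\tau$ be the size of $w_i$. Note that $z<2\tau$. Let $\sigma_t$ be the number of $\tau$-slots in all bins after round $t$, with $\sigma_0=0$. For $t\in U_i$, let $\omega_t$ be the number of marked items in $(v_t,w_i]$. We claim that
\begin{align}\label{eq:drift}
\sigma_t\le\sigma_{t-1}+B-\omega_t\qquad(t\in U_i).
\end{align}

Write $v=v_t$. Let $c$ be the number of bins that, in round~$1$, have a gap in $[\tau,v)$ just after $z$ is packed. Each of them later refuses the marked item $w_i$, so it receives an item before $w_i$. That item is smaller than $v$, so it comes after $v$, and it is not marked. Hence $(v,w_i]$ contains at least $c+\omega_t$ items.

Now consider round $t$ just after $v$ is packed. The old bins have at most $\sigma_{t-1}$ $\tau$-slots. Let $E'$ be $E$ without the at most $\kappa$ items of $E$ absorbed in this round. We count the $\tau$-slots in the bins opened by $E'$ according to the gap $g$ that they had just after $z$. Bins with $g<\tau$ have none.
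\begin{itemize}
\item $g\ge z$. There are at most $s_z(E')\le s_z(E)+\kappa K\le\kappa+\kappa K$ such bins, each with at most $\kappa$ slots.
\item $v\le g<z$. Then $v\ne z$, so $v$ is an opener and the bin refused it. The bin has therefore received an item since $z$. Its gap is now less than $z-\tau<\tau$, so it has no slot.
\item $\tau\le g<v$. Each such bin has at most one slot, and their number is at most
\begin{align*}
s_\tau(E')-s_v(E')\le s_\tau(E)-s_v(E)+2\kappa K\le c+\kappa+2\kappa K.
\end{align*}
The last step holds because, in the packing of $E$, every bin except that of $z$ has gap less than $z<2\tau$.
\end{itemize}
A bin opened strictly between $z$ and $v$ refused $v$. So it holds $m$ items, and its gap is less than $S/(m+1)<\tau$. The only other bins opened by items of $(z,w_0]$ are the bin of $v$ (if $v\ne z$) and at most one later bin. We count the latter as an empty bin already, and allow $2\kappa$ slots for the two. Among the bins opened by items after $w_0$, only the last can end the round with slots, and it has at most $\kappa$.

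Altogether we have counted at most $\sigma_{t-1}+c+B$ slots. Every item of $(v,w_i]$ then destroys at least one of them. This proves \eqref{eq:drift}.

Let $a,\dots,b$ be a maximal block of consecutive rounds in $U_i$. Either $a=1$, or round $a-1$ is good and $v_{a-1}\le\tau$. So $\sigma_{a-1}\le\kappa$ by Proposition~\ref{prop:basic}. Since $\sigma_b\ge0$, summing \eqref{eq:drift} gives $\sum_{t=a}^b\omega_t\le(B+\kappa)(b-a+1)$. For $t\in U_{i+1}$ we have $\omega_t\ge\ell$. Adding over all blocks yields $\ell|U_{i+1}|\le(B+\kappa)|U_i|$, that is, $|U_i|\ge2|U_{i+1}|$.
\end{proof}

We turn to the loss. In the constant $8k$ below, a factor $4$ arises because only items smaller than a quarter of the bound on the gaps can be pushed into additional bins. A further factor $2$ arises because a costly round leaves only small gaps for the next one.

\begin{lemma}\label{lem:loss}
Let $k\ge2$ be an integer and $\zeta=S/(4k)$. Let $E$ be a prefix of $D^{\ge\zeta}$ in whose $\FFD$ packing every bin except the last has gap less than $S/k$. Let $H=\FFD(D^{\ge\zeta})-\FFD(E)$, and suppose that at most $\lambda$ items of $E$ are absorbed in each round. Then
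\begin{align*}
\FFDq(D_q)\le\Big(1+\frac1{8k}\Big)qN+O_k\big(q(1+H+\lambda)\big).
\end{align*}
If $D=D^{\ge\zeta}$, the factor $1+\frac1{8k}$ can be replaced by $1$.
\end{lemma}
\begin{proof}
Put $K=K(8k)$ and $M=N+2(H+1)+K(\lambda+4k)$. Call a round \emph{heavy} if it has at least two openers smaller than $\zeta$, and \emph{light} otherwise. We prove three statements.
\begin{enumerate}
\item[P1:] In every round, the items of $D^{\ge\zeta}$ open at most $M$ bins.
\item[P2:] In a round that follows a heavy round, the items of $D^{\ge\zeta/2}$ open at most $M$ bins.
\item[P3:] Let $j$ be a positive integer. If the items of $D^{\ge S/j}$ open at most $M$ bins in a round, then the round opens at most $(1+1/j)M+1$ bins.
\end{enumerate}

For P1, let $D'$ be $D^{\ge\zeta}$ without the absorbed items that lie outside $E$. By Lemma~\ref{lem:stable} it suffices to show that $\FFD(D')\le N+2(H+1)$. The executions on $D'$ and $D^{\ge\zeta}$ pack $E$ identically. Let $\mathcal B$ be the set of bins opened by $E$, other than the last. Their gaps are less than $4\zeta$, so each of them takes at most one further item of size at least $2\zeta$.

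Consider these items first, and go through $\mathcal B$ bin by bin. The remaining sizes from $D'$ always form a submultiset of those from $D^{\ge\zeta}$. Indeed, a bin either takes the same size in both executions, or the size it takes from $D^{\ge\zeta}$ is no longer present in $D'$. Consequently each bin of $\mathcal B$ keeps at least as large a gap under $D'$ as under $D^{\ge\zeta}$. Lemma~\ref{lem:mono} now applies, bin by bin, to the items in $[\zeta,2\zeta)$ that follow $E$.

It follows that the total size packed outside $\mathcal B$ is no larger for $D'$ than for $D^{\ge\zeta}$, where it is at most $(H+1)S$. All bins but the last are more than half full. So $D'$ uses at most $2(H+1)$ bins outside $\mathcal B$, which proves P1.

For P2, Proposition~\ref{prop:basic} shows that only the last old bin can absorb items of $D^{\ge\zeta}$. Thus at most $4k$ of them are absorbed. Let $D''$ be $D^{\ge\zeta/2}$ without the absorbed items smaller than $\zeta$. The executions on $D''$ and $D^{\ge\zeta/2}$ agree on $D^{\ge\zeta}$. Apply Lemma~\ref{lem:mono} to the items in $[\zeta/2,\zeta)$ and to each of the first $N$ bins, empty or not. These bins take all such items of $D^{\ge\zeta/2}$, so they take all those of $D''$. Hence $\FFD(D'')\le N$, and Lemma~\ref{lem:stable} gives P2.

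For P3, suppose that the round opens $M+1+e$ bins, where $e\ge1$, and let $v$ be its last opener. When $v$ is packed, each of the first $M$ new bins has load more than $S-v$. Each of the next $e$ bins holds only items with sizes in $[v,S/j)$ and has gap less than $v$. So it holds at least $j$ items. The total size of $D$ is at most $NS\le MS$. Therefore $M(S-v)+ejv\le MS$, that is, $e\le M/j$.

Together, P1--P3 bound the number of bins opened in a round by
\begin{align*}
&M+1&&\text{if the round is light,}\\
&\big(1+\tfrac1{8k}\big)M+1&&\text{if it follows a heavy round or is round }1,\\
&\big(1+\tfrac1{4k}\big)M+1&&\text{in all cases.}
\end{align*}
A round that is not covered by the first two lines follows a light round, and we pair it with that round. The average over all rounds is then at most $(1+\frac1{8k})M+1$. If $D=D^{\ge\zeta}$, all rounds are light.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
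Let $\kappa\ge2$ be an integer. If $x\ge S/\kappa$, then $\FFD(D^{\ge S/\kappa})=N$. Take $E$ from Lemma~\ref{lem:barrier}. By Lemma~\ref{lem:stable}, every round opens at least $\FFD(E)-\kappa K(\kappa)$ bins. Hence
\begin{align}\label{eq:gain}
\FFDq(D_q)\ge qN-O_\kappa(q\Lambda)\qquad\text{if }x\ge S/\kappa .
\end{align}
If $x<S/\kappa$, then the first $N-1$ bins of round~$1$ each have load more than $(1-1/\kappa)S$. Comparing total sizes gives $\FFDq(D_q)\ge(1-1/\kappa)q(N-1)$. Choosing $\kappa\ge1/\varepsilon$ proves the lower bound.

For the upper bound, apply Lemma~\ref{lem:loss} with $k=2$ to the prefix given by Lemma~\ref{lem:barrier} with $\kappa=8$. The condition on the gaps holds in every $\FFD$ packing, and we have $H=O(\Lambda)$ and $\lambda=8$. If all items have size at least $S/8$, combine the last sentence of Lemma~\ref{lem:loss} with \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:x}]
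The lower bound is \eqref{eq:gain} with $\kappa=k+1$.

\paragraph{Upper bound:}
Let $E$ be the prefix ending with $x$, and let $K=K(k+1)$. Let $\sigma_t$ be the number of $x$-slots in all bins after round $t$, with $\sigma_0=0$. At most $\sigma_{t-1}$ items of $E$ are absorbed in round $t$. By Lemma~\ref{lem:stable}, the bins opened by the other items of $E$ have at most $s_x(E)+K\sigma_{t-1}\le k+K\sigma_{t-1}$ slots. Among the bins opened by items after $x$, only the last can end the round with slots. Thus $\sigma_t\le(K+1)\sigma_{t-1}+2k$, and so $\sigma_t\le2k(K+1)^t$. Now apply Lemma~\ref{lem:loss} with $H=0$ and $\lambda=2k(K+1)^q$.

\paragraph{The instances:}
Let $k\ge5$ and $R=k-2$, and let $\nu$ be a positive multiple of $4k$. Put
\begin{align*}
S=4k+\tfrac12,\qquad x=S/k,\qquad p_i=1+\frac{3^{-i}}{10k}\quad(0\le i\le R).
\end{align*}
Then $4p_0<x$, and $0<2p_i-p_{i-1}<1$ for $1\le i\le R$.

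The list $D$ consists of a \emph{frame} and a \emph{tail}. For each bin in Table~\ref{tab:frame}, with $m$ items and gap $g$, the frame contains $m$ items of size $(S-g)/m$. The tail consists of $\nu$ items of size $3p_0$, of $2\nu$ items of size $2p_0$, and of $2^i\nu$ items of size $p_i$ for each $0\le i\le R$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
Group & Number of bins & Items per bin & Gap\\ \hline
$X$ & $\nu$ & $1$ & $4p_0$\\ \hline
$Y_i$, $i=1,\dots,R$ & $2^{i-1}\nu$ & $i+1$ & $2p_i$\\ \hline
$Z_1$ & $2\nu$ & $k-1$ & $2p_0$\\ \hline
$Z_2$ & $\nu$ & $k-1$ & $3p_0$\\ \hline
last bin & $1$ & $k$ & $0$
\end{tabular}
\caption{The bins built by the frame, in order}
\label{tab:frame}
\end{table}

The frame sizes decrease down the table and end with $x$, while every gap in the table is less than $x$. So $\FFD$ packs the frame exactly as shown, into $(2^R+3)\nu+1$ bins.

In round~$1$, the items $3p_0$ go one each into the bins of $X$. The items $2p_0$ then fit neither in $X$ nor in any $Y_i$, and they fill $Z_1$. The items $p_0$ fill $X$, and for $i\ge1$ the items $p_i$ fill $Y_i$ in pairs. Hence $N=(2^R+3)\nu+1$, and the last bin is opened by $x$. All bins are full except those of $Z_2$.

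In round~$2$, the frame builds the same groups again. The items $3p_0$ are absorbed by the old group $Z_2$, which they fill. As a result the items $2p_0$ fill the new group $X$ in pairs, and the items $p_0$ find no room there. They go one each into the bins of $Y_1$. Inductively, the $2^{i-1}\nu$ items $p_{i-1}$ go one each into the bins of $Y_i$ and leave gaps less than $1$. All $2^R\nu$ items $p_R$ therefore pass the groups $Y_i$. Group $Z_1$ takes $4\nu$ of them, and group $Z_2$ takes $3\nu$. The others go into additional bins, $4k$ to a bin. The number of additional bins is
\begin{align*}
\frac{(2^R-7)\nu}{4k}=\frac{N-1}{4k}\Big(1-\frac{10}{2^{k-2}+3}\Big).
\end{align*}
After round~$2$ every gap is less than $1$, so no item fits in any existing bin. The two rounds then repeat with period two.
\end{proof}

For $k=8$ and even $q$, the ratio $\FFDq(D_q)/(qN)$ on these instances tends to $1+57/4288>1.013$ as $\nu\to\infty$.

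\section{Conclusion}\label{sec:concl}

We compared the two orders in which the copies of a $q$BP instance can be given to $\FFD$. When $N\to\infty$ and either $\log q$ or the number of distinct sizes is $o(N)$, interleaving saves only a vanishing fraction of the bins, and it loses at most a fraction $1/16+o(1)$. For fixed even $q$ and $\lfloor S/x\rfloor=k\ge5$, its worst asymptotic loss is the fraction $1/(8k)$, up to a relative error $O(2^{-k})$.

Two questions remain open. First, we do not know whether the factor $\Lambda$ is needed; Example~\ref{ex:three} forces only an additive term of order $q$. In particular, we have not excluded a saving of a constant fraction when $q$ is exponential in $N$ and there are $\Omega(N)$ distinct sizes. Second, for fixed even $q$ we have only located the worst asymptotic ratio over all instances between $1+57/4288$ and $17/16$.

\begin{thebibliography}{AMW89}
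\bibitem[AMW89]{AMW89} R.~J. Anderson, E.~W. Mayr, and M.~K. Warmuth. Parallel approximation algorithms for bin packing. \emph{Information and Computation}, 82:262--277, 1989.
\bibitem[Bag26]{Bag26} D.~K. Baghel. On the upper bound of the generalization of $\FFD$ to solve $q$BP for some special cases. arXiv:2607.10731, 2026.
\bibitem[Bak85]{Bak85} B.~S. Baker. A new proof for the first-fit decreasing bin-packing algorithm. \emph{Journal of Algorithms}, 6:49--70, 1985.
\bibitem[BRS24]{BRS24} D.~K. Baghel, A.~Ravsky, and E.~Segal-Halevi. $k$-times bin packing and its application to fair electricity distribution. In \emph{SAGT}, 2024. arXiv:2311.16742.
\bibitem[BRS26]{BRS26} D.~K. Baghel, A.~Ravsky, and E.~Segal-Halevi. Time and supply fairness in electricity distribution using $k$-times bin packing. arXiv:2605.12812, 2026.
\bibitem[D\'os07]{Dos07} G.~D\'osa. The tight bound of first fit decreasing bin-packing algorithm is $FFD(I)\le 11/9\,OPT(I)+6/9$. In \emph{ESCAPE}, pages 1--11, 2007.
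\bibitem[Gra72]{Gra72} R.~L. Graham. Bounds on multiprocessing anomalies and related packing algorithms. In \emph{AFIPS Spring Joint Computer Conference}, pages 205--217, 1972.
\bibitem[Joh73]{Joh73} D.~S. Johnson. \emph{Near-Optimal Bin Packing Algorithms}. PhD thesis, MIT, 1973.
\bibitem[KK82]{KK82} N.~Karmarkar and R.~M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In \emph{FOCS}, pages 312--320, 1982.
\bibitem[Mur88]{Mur88} F.~D. Murgolo. Anomalous behavior in bin packing algorithms. \emph{Discrete Applied Mathematics}, 21:229--243, 1988.
\bibitem[Rhe91]{Rhe91} W.~T. Rhee. Stochastic analysis of a modified first fit decreasing packing. \emph{Mathematics of Operations Research}, 16(1), 1991.
\bibitem[RT89]{RT89} W.~T. Rhee and M.~Talagrand. The complete convergence of first fit decreasing. \emph{SIAM Journal on Computing}, 18, 1989.
\end{thebibliography}
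\end{document}
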